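# Robust General-Utility Reinforcement Learning without the Minty Condition, with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust general-utility reinforcement learning (RL) trains a policy against an adversary who chooses the utility of its occupancy measure. For utilities that are nonconcave in the adversary's parameter, Liu et al. (2026) prove convergence to an $\varepsilon$-stationary point under a Minty condition. Their method uses $\tilde O(SA\,\varepsilon^{-6})$ trajectories for $S$ states and $A$ actions. We **remove the Minty condition** and reduce the number of trajectories to $\tilde O(SA\,\varepsilon^{-2})$, for every smooth policy parameterization. For tabular softmax policies and utilities convex in the occupancy measure, our algorithm runs in polynomial time, and its policy is also a global $\varepsilon$-best response. The exponent of $\varepsilon$ is optimal even under the Minty condition, and the factor $SA$ is necessary for the best-response guarantee.

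## 1 Introduction

Objectives such as exploration and imitation are nonlinear functions of a policy's occupancy measure (Hazan et al. 2019; Zhang et al. 2020). Liu et al. (2026) allow this function to be misspecified and study $\min_\theta\max_\xi f_\xi(\lambda_\theta)$. Their main result, Theorem 3, treats utilities that are nonconcave in $\xi$. It bounds the expected squared gradient mapping by $O(\log K/K)$ after $K$ proximal steps. Step $k$ draws $\tilde O(SAk^2)$ trajectories, so a gradient mapping of norm $\varepsilon$ costs $\tilde O(SA\,\varepsilon^{-6})$ trajectories.

This guarantee has two limitations. It assumes a Minty solution, which need not exist even for a squared loss with an uncertain target (Section 3.2). Its sample cost is also far above the $\varepsilon^{-2}$ rate of ordinary RL. General stochastic solvers achieve $\tilde O(\varepsilon^{-4})$ with unbiased gradients, but keep a Minty-type condition (Alacaoglu and Kim 2026). Learning a model that serves all rewards at once costs $\Omega(S^2A\,\varepsilon^{-2})$ trajectories (Jin et al. 2020).

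### 1.1 Main Contribution

We give an algorithm that finds an $\varepsilon$-stationary point from $\tilde O(SA\,\varepsilon^{-2})$ on-policy trajectories, with high probability (Theorem 1). It needs only the compactness and smoothness assumptions of Liu et al. It requires *no Minty solution, no simulator and no exploratory initial distribution*. The bound does not involve the dimensions or diameters of the parameter sets. The algorithm plans in an optimistic model and corrects that model only on the few functions that matter for the current plan. This avoids the second factor of $S$.

Next, we show that the algorithm runs in polynomial time in two regimes (Proposition 2). The first is a utility convex in $\lambda$ with a rectangular policy class, such as tabular softmax. There the policy is also a *global* $\varepsilon$-best response. The second is a utility concave in $\xi$ with any smooth policy class. Outside these regimes our planner uses exhaustive search, so we improve the sample complexity but not the running time. The general problem is PPAD-hard.

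Finally, we prove an $\Omega(\varepsilon^{-2})$ lower bound for stationarity and an $\Omega(SA\,\varepsilon^{-2})$ lower bound for the best-response guarantee (Theorem 2).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Preliminary

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\Delta^{\mathcal X}$ is the simplex over $\mathcal X$, and $\mathcal N_X(x)$ is the normal cone of $X$ at $x$. For a signed measure $q$ and a scalar- or vector-valued function $\phi$, write $q[\phi]=\sum_s q(s)\phi(s)$.

**RL with General Utility.** The MDP has state set $\mathcal S$ of size $S$, action set $\mathcal A$ of size $A$, kernel $p$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A policy $\pi_\theta$ has occupancy measure
$$\lambda_\theta(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\theta(s_t=s,a_t=a)$$
and cost $f_\xi(\lambda_\theta)$. The learner knows $f$ and the policy class. It learns about $p$ and $\rho$ only by running policies from $\rho$.

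We call the elements of $\{0\}\cup(\mathcal S\times\mathcal A)$ *rows*. There are $N=SA+1$ of them. Set $p_0=\rho$ and $p_{(s,a)}=p(\cdot\mid s,a)$. Along a trajectory let $i_0=0$ and $i_{t+1}=(s_t,a_t)$, so that $s_t\sim p_{i_t}$.

## 3 Robust General Utility RL

### 3.1 Problem Formulation

The problem is $\min_{\theta\in\Theta}\max_{\xi\in\Xi}f_\xi(\lambda_\theta)$. For $z=(\theta,\xi)\in\mathcal Z=\Theta\times\Xi$, define
$$\mathcal F(z)=\big(\nabla_\theta f_\xi(\lambda_\theta),-\nabla_\xi f_\xi(\lambda_\theta)\big),\qquad \operatorname{Res}(z)=\operatorname{dist}\big(0,\mathcal F(z)+\mathcal N_{\mathcal Z}(z)\big).$$
Liu et al. measure stationarity by $\mathcal R_{\rm GM}(z)=\alpha^{-2}\|z-\operatorname{proj}_{\mathcal Z}(z-\alpha\mathcal F(z))\|^2$. Our criterion is at least as strong. Indeed, $z=\operatorname{proj}_{\mathcal Z}(z+\alpha v)$ for $v\in\mathcal N_{\mathcal Z}(z)$, so nonexpansiveness gives $\mathcal R_{\rm GM}(z)\le\operatorname{Res}(z)^2$ for every $\alpha>0$.

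We call $\theta$ an *$\varepsilon$-best response* to $\xi$ if
$$f_\xi(\lambda_\theta)\le\min_{\theta'\in\Theta}f_\xi(\lambda_{\theta'})+\varepsilon.\tag{1}$$

### 3.2 Examples

**Example 1: Failure of the Minty Condition.** The condition asks for $z^\star\in\mathcal Z$ with $\langle\mathcal F(z),z-z^\star\rangle\ge0$ for all $z\in\mathcal Z$. Let $f_\xi(\lambda)=\frac12(\langle\psi,\lambda\rangle-\xi)^2$, with $\|\psi\|_\infty\le1$ and $\Xi=[-2,2]$. Taking $z=(\theta^\star,2)$ forces $\xi^\star=2$, while $z=(\theta^\star,-2)$ forces $\xi^\star=-2$. The condition therefore fails for every MDP and every policy class.

**Example 2: Tabular Softmax.** Let $\pi_\theta(a\mid s)\propto e^{\theta_{s,a}}$ on $\Theta=[-b,b]^{SA}$. Independently at each state, the action distribution ranges over the polytope $\{\pi\in\Delta^{\mathcal A}:\pi(a)\le e^{2b}\pi(a')\ \forall a,a'\}$. A parameter is recovered from such a policy by shifting $\log\pi$ into $[-b,b]$.

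### 3.3 Gradients and Assumptions

The next three assumptions restate Assumptions 1–5 of Liu et al. and hold throughout.

**Assumption 1.** The sets $\Theta$ and $\Xi$ are convex and compact.

**Assumption 2.** The score $\nabla_\theta\log\pi_\theta(a\mid s)$ has norm at most $\ell_\pi$ and is $L_\pi$-Lipschitz.

**Assumption 3.** We have $\|\nabla_\lambda f\|\le\ell_\lambda$ and $\|\nabla_\xi f\|\le\ell_\xi$. The gradient $\nabla_\lambda f$ is $L_\lambda$-Lipschitz in $\lambda$ and $L_{\lambda,\xi}$-Lipschitz in $\xi$. The gradient $\nabla_\xi f$ is $L_{\xi,\lambda}$-Lipschitz in $\lambda$ and $L_\xi$-Lipschitz in $\xi$.

All these constants are taken positive. The following assumption is used only where stated. Liu et al. also assume its first part, and Example 2 satisfies its second part.

**Assumption 4.** Each $f_\xi$ is convex in $\lambda$. The policy class is *rectangular*: it equals $\prod_s\Pi_s$ for convex sets $\Pi_s\subseteq\Delta^{\mathcal A}$.

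For a fixed vector $c$, the policy gradient formula reads
$$\nabla_\theta\langle c,\lambda_\theta\rangle=(1-\gamma)\,\mathbb E_\theta\sum_{t\ge0}\gamma^tc(s_t,a_t)\sum_{h\le t}\nabla_\theta\log\pi_\theta(a_h\mid s_h).$$
Hence, for every kernel and initial distribution,
$$\|\nabla_\theta\langle c,\lambda_\theta\rangle\|\le\ell_\pi H\|c\|_\infty,\tag{2}$$
and this gradient is $(L_\pi H+2\ell_\pi^2H^2)\|c\|_\infty$-Lipschitz. Our sample bound depends on the constants only through
$$C=\ell_\pi(\ell_\lambda+L_\lambda)H^2+(\ell_\lambda+L_{\xi,\lambda})H.$$

## 4 Algorithm and Convergence for Nonconcave Utility

### 4.1 Reusing Transition Samples

The algorithm needs $p_i[v]$ for functions $v$ that depend on earlier estimates. Empirical averages can overfit such functions, so we use the following auxiliary estimator.

**Proposition 1.** *Let $\iota\ge2$ be an integer with $2^\iota\ge\max\{n,2S,2Q+1\}$, and put*
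$$\beta(n)=\min\{1,\;20\,\iota^{5/2}/\sqrt n\}.$$
*There is an estimator that holds $n$ independent samples from an unknown $P\in\Delta^{\mathcal S}$ and has the following property. Suppose it receives at most $Q$ queries $v:\mathcal S\to[-1,1]$, each determined by earlier answers and by randomness independent of the samples. With probability at least $1-2^{-\iota}$, every answer is within $\beta(n)$ of $P[v]$.*

### 4.2 Planning in a Tested Optimistic Model

**Model.** For each row we keep an estimate $q_i\in\Delta^{\mathcal S}$ and an accuracy $\beta_i\in(0,1]$. Add an absorbing state $\star$ with one action, and define the model
$$\bar q_i=(1-\kappa_i)q_i+\kappa_i\mathbf 1_\star,\qquad\kappa_i=\min\{1,12\beta_i\}.$$
Let $\bar\lambda_\theta$ be the occupancy measure of $\pi_\theta$ in this model. Such measures have the form $(\lambda,u)$, where $u$ is the mass of $\star$. Fix any $\lambda^\circ\in\Delta^{\mathcal S\times\mathcal A}$ and extend the utility by
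$$\bar f_\xi(\lambda,u)=f_\xi(\lambda+u\lambda^\circ)-3\ell_\lambda u.$$
We identify $\lambda_\theta$ with $(\lambda_\theta,0)$, so $\bar f_\xi(\lambda_\theta)=f_\xi(\lambda_\theta)$. Every gradient $c$ of $\bar f_\xi$ with respect to $(\lambda,u)$ satisfies
$$|c(s,a)|\le\ell_\lambda,\qquad-4\ell_\lambda\le c(\star)\le-2\ell_\lambda,\qquad\|c\|\le5\ell_\lambda.\tag{3}$$

**Planner.** Let $\bar{\mathcal F}$ be the saddle-point operator of $\bar f_\xi(\bar\lambda_\theta)$. The planner returns $z=(\theta,\xi)$ with
$$\operatorname{dist}\big(0,\bar{\mathcal F}(z)+\mathcal N_{\mathcal Z}(z)\big)\le\varepsilon/2.\tag{4}$$
From now on, $c$ is the gradient of $\bar f_\xi$ at $\bar\lambda_\theta$. Under Assumption 4 we also require
$$\langle c,\bar\lambda_\theta-\bar\lambda_{\theta'}\rangle\le\varepsilon/2\qquad\text{for all }\theta'\in\Theta.\tag{5}$$
Planning uses no samples, and Proposition 2 shows that it is always possible.

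**Tests.** Let $M(s)$ be the model occupancy measure of $\pi_\theta$ started from $s$. With $c$ held fixed, let
$$W(s)=\frac{\nabla_\theta\langle c,M(s)\rangle}{4\ell_\lambda\ell_\pi H}.$$
Both maps take values in a unit ball, the second by (2) and (3). For each $\phi\in\{M,W\}$, draw $\iota$ fresh standard Gaussian vectors $g$. Each gives a test
$$v(s)=\frac{\langle g,\phi(s)\rangle}{\max_{s'\in\mathcal S}|\langle g,\phi(s')\rangle|},\qquad\text{with }0/0=0.$$
Under Assumption 4, add the test $U/(4\ell_\lambda)$. Here $U$ is the optimal model value for the cost $c$:
$$U(\star)=c(\star),\qquad U(s)=\min_{\pi\in\Pi_s}\sum_a\pi(a)\big((1-\gamma)c(s,a)+\gamma\bar q_{(s,a)}[U]\big).\tag{6}$$

**Sampling.** To draw one sample under $\pi_\theta$, choose $t\ge0$ with probability $\gamma^t(1+t/H)/((1+\gamma)H)$. Run one trajectory up to $s_t$ and record $(i_t,s_t)$. The expected length is at most $2H$. Let $\mu_\theta$ be the law of the recorded row.

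**Parameters.** For $0<\varepsilon\le C$ and $0<\delta<1$, set
$$\omega=2\sqrt{2\log(20S)},\qquad\eta=\frac{\varepsilon}{320\,\omega C},\qquad m=\Big\lceil\frac{4\iota}{\eta}\Big\rceil,\qquad T=\Big\lceil\frac{10^6\iota^5N}{\eta^2}\Big\rceil.$$
Here $\iota\ge2$ is the least integer with $2^\iota\ge T^3/\delta$. Thus $\iota=O(\log(2SAC/(\varepsilon\delta)))$.

> **Algorithm 1: Plan, Test and Sample**
>
> For each row, let $q_i$ be uniform and set $n_i=\beta_i=1$. Give the row an empty buffer and an estimator that always answers $0$. Repeat the following at most $T^2$ times.
>
> 1. **Plan.** Obtain $z=(\theta,\xi)$ from the planner.
> 2. **Test.** Send every test to every row's estimator. If some row $i$ answers some test $v$ with a value $y$ such that $|y-q_i[v]|>2\beta_i$, pick one such pair. With $\sigma=\operatorname{sign}(y-q_i[v])$, replace $q_i$ by the distribution proportional to $q_i(s)e^{\sigma\beta_iv(s)}$, and start the next iteration.
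> 3. **Sample.** Draw a batch of $m$ samples $(i,s)$ under $\pi_\theta$. If the batch average of $\beta_i$ is at most $\eta$, return $z$.
> 4. **Store.** Append each sampled state to its row's buffer. For each row whose buffer holds at least $2n_i$ states, double $n_i$ and build a new estimator from the first $n_i$ states. Then set $\beta_i=\beta(n_i)$ and empty the buffer.
>
> If the loop ends, return the last $z$.

### 4.3 Convergence Analysis

The analysis has three steps. First, accuracy on $M$ and $W$ transfers stationarity from the model to the true MDP.

**Lemma 1.** *Suppose $\|(p_i-\bar q_i)[\phi]\|\le r_i$ for every row $i$ and both $\phi\in\{M,W\}$. Put $r=\sum_i\mu_\theta(i)r_i$. Then*
$$\|\mathcal F(z)-\bar{\mathcal F}(z)\|\le10Cr,\qquad|f_\xi(\lambda_\theta)-\bar f_\xi(\bar\lambda_\theta)|\le10Cr.$$

Second, accuracy on $U$ lets us compare with every policy, including policies that were never run.

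**Lemma 2.** *Under Assumption 4, suppose $|(p_i-q_i)[U]|\le12\ell_\lambda\beta_i$ for every row. Then*
$$\min_{\theta'}\langle c,\bar\lambda_{\theta'}\rangle\le\min_{\theta'}\langle c,\lambda_{\theta'}\rangle.$$

Third, each iteration that does not stop either improves the model or samples poorly known rows. This progress argument replaces the Minty condition.

**Lemma 3.** *Algorithm 1 always draws at most $T$ trajectories. If every answer of every row $i$ is within the current $\beta_i$ of $p_i[v]$, the algorithm stops in Step 3 within $T(1+4\log S)$ iterations.*

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\varepsilon\le C$ and $0<\delta<1$. Algorithm 1 draws at most*
$$T=O\!\left(\frac{C^2SA}{\varepsilon^2}\,\log(2S)\,\log^5\frac{2SAC}{\varepsilon\delta}\right)$$
*trajectories. With probability at least $1-\delta$, it stops within $T(1+4\log S)$ iterations and its output satisfies*
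$$\mathcal R_{\rm GM}(\theta,\xi)\le\operatorname{Res}(\theta,\xi)^2\le\varepsilon^2.$$
*Under Assumption 4, on the same event, $\theta$ is also an $\varepsilon$-best response to $\xi$.*

**Remark:** We always have $\mathcal R_{\rm GM}\le\ell_\xi^2+(\ell_\pi\ell_\lambda H)^2$. Choosing $\delta$ of order $\varepsilon^2$ therefore gives $\mathbb E\,\mathcal R_{\rm GM}\le2\varepsilon^2$, which is the criterion in Theorem 3 of Liu et al. As there, the guarantee for the adversary is first-order stationarity.

## 5 Computation and Lower Bounds

### 5.1 Efficient Planning

We count evaluations of $\pi_\theta$, $f$ and their gradients, and projections onto $\Theta$ and $\Xi$, as unit operations. Under Assumption 4 we also use convex programs over the model's occupancy set, and a map from policies in the class to parameters. In Example 2 these are linear and quadratic programs of polynomial size, and the map is explicit.

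**Proposition 2.** *A point satisfying (4) can always be found by a finite search. The number of operations is polynomial in $S$, $A$, $H$, $1/\varepsilon$, the dimensions, the diameters and the constants of Assumptions 2–3 in each of these cases:*

*(a) Assumption 4 holds. In this case (5) is achieved as well.*

*(b) The utility is concave in $\xi$.*

The estimators make $\operatorname{poly}(T/\delta)$ updates. In both cases Algorithm 1 therefore runs in time polynomial in these quantities and $1/\delta$.

**Remark:** Convexity in $\lambda$ alone is not enough for efficiency. Bernasconi et al. (2026) prove that finding a stationary point of $\min_\theta\max_\xi g(\theta,\xi)$ on $[0,1]^d\times[0,1]^d$, to inverse-polynomial accuracy, is PPAD-hard for quadratics $g$ with coefficients in $[-1,1]$.

To embed such a $g$, take one state and $d+2$ actions. Set $\pi_\theta(a)=(1+\theta_a)/(8d)$ for $a\le d$ and $\pi_\theta(d+1)=(1+\|\theta\|^2/d)/8$, and give the last action the remaining mass. There are affine maps $X,Y$ with $X(\lambda_\theta)=\theta$ and $Y(\lambda_\theta)=\|\theta\|^2$. Then
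$$f_\xi(\lambda)=g(X(\lambda),\xi)+d\big(\|X(\lambda)\|^2-Y(\lambda)\big)$$
is convex in $\lambda$ and satisfies $f_\xi(\lambda_\theta)=g(\theta,\xi)$. All constants are polynomial in $d$.

### 5.2 Lower Bounds

**Theorem 2.** *Let $\gamma=1/2$ and $0<\varepsilon\le1/100$. Consider learners that draw at most $T$ trajectories and succeed with probability above $3/4$ on every instance of a family. Both families below have $C=O(1)$.*

*(a) There is a family satisfying all hypotheses of Theorem 3 of Liu et al., including the Minty condition, on which $\mathcal R_{\rm GM}\le\varepsilon^2$ with $\alpha\le1$ requires $T\ge1/(128\varepsilon^2)$.*

*(b) For all $S\ge3$ and $A\ge2$, there is a tabular softmax family satisfying Assumptions 1–4 on which (1) requires $T\ge(S-2)A/(125000\,\varepsilon^2)$.*

## 6 Conclusion

Stationary points in robust general-utility RL can be learned from $\tilde O(SA\,\varepsilon^{-2})$ trajectories without a Minty solution. For convex utilities and rectangular policy classes, this takes polynomial time and yields a global best response, with optimal dependence on $S$, $A$ and $\varepsilon$ up to logarithms. We have not optimized the dependence on the horizon. We also do not know whether stationarity alone requires the factor $SA$.

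## A Related Work

**RL with General Utility.** The formulation and its smoothness assumptions are due to Liu et al. (2026). Convexity in the occupancy measure is exploited by Hazan et al. (2019) and Zhang et al. (2020). The closest result without a Minty condition is by Kalogiannis et al. (2025). They use hidden convexity and regularization to obtain polynomial bounds for zero-sum convex Markov games, assuming that $\rho$ has full support. Barakat et al. (2026) obtain $\tilde O(\varepsilon^{-4})$ samples for potential games with general utilities, given a generative model. For ordinary policy optimization, Montenegro et al. (2025) reach gradient norm $\varepsilon$ with $\tilde O(d_\Theta\varepsilon^{-2})$ trajectories by reusing data, where $d_\Theta$ is the parameter dimension.

**Minimax Optimization.** Under Minty-type conditions, stochastic methods use $\tilde O(\varepsilon^{-4})$ gradient samples (Diakonikolas et al. 2021; Alacaoglu and Kim 2026). These bounds have no explicit factor $SA$, so ours is smaller once $\varepsilon^{-2}\gg SA$, with other constants fixed. Dong et al. (2026) replace the Minty condition by a local regularity condition and bound first-order iterations. Even under strong concavity and averaged smoothness, the stochastic oracle lower bound is $\Omega(\varepsilon^{-3})$ (Zhang, Wu, and Yang 2026). It does not apply here, because we observe the transitions of a finite MDP. Our planner is the regularized nested gradient method of Nouiehed et al. (2019). Pan et al. (2026) give optimal rates for that subproblem.

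**Exploration and Data Reuse.** The rewarding absorbing state follows R-max (Brafman and Tennenholtz 2002), and the doubling rule follows Jaksch et al. (2010). Lemma 1 differentiates the simulation lemma of Kearns and Singh (2002). Correcting a distribution on failed queries is the idea of Hardt and Rothblum (2010). Proposition 1 combines that idea with signed exponential weights (Kivinen and Warmuth 1997) and transcript counting (Dwork et al. 2015; Blum and Hardt 2015). We use it only as a tool and claim no priority for its rate. We prove it because the standard finite-domain estimator costs $\beta^{-3}$ samples for accuracy $\beta$ (Bassily et al. 2016). The corresponding lower bound of Lyu and Talwar (2024) also demands accuracy on the sample, which we do not need.

## B Proofs

### B.1 Proof of Proposition 1

If $\beta(n)=1$, answer $0$. Otherwise split the samples into $\iota$ blocks of size $h=\lfloor n/\iota\rfloor\ge n/(2\iota)$, with empirical laws $\hat P_1,\dots,\hat P_\iota$. Put $\hat P_0=0$, $d_j=\hat P_j-\hat P_{j-1}$, and
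$$\tau=\frac{8\iota}{\sqrt h},\qquad K_j=4^{\iota-j},\qquad\chi_j=\sqrt{\frac{2\iota}{K_j}},\qquad R_j=\tau\sqrt{\frac{K_j}{2\iota}}.$$
The estimator has levels $j=1,\dots,\iota$. Level $j$ stores a function $G_j$, initially zero, and the signed measure
$$o_j(s)=R_j\,\frac{\sinh(\chi_jG_j(s))}{\sum_{s'}\cosh(\chi_jG_j(s'))}.$$
On a query $v$, level $j$ repeats the update
$$G_j\leftarrow G_j+\operatorname{sign}\big((d_j-o_j)[v]\big)\,v$$
as long as $|(d_j-o_j)[v]|>\tau$ and it has made fewer than $K_j$ updates in total. The answer is then $\sum_jo_j[v]$. Call level $j$ *exhausted* if it makes $K_j$ updates.

**Exhaustion forces a large correlation.** Drop the index $j$ and let
$$\Phi(G)=\chi^{-1}\log\Big(S^{-1}\sum_s\cosh(\chi G(s))\Big).$$
Then $\Phi(0)=0$ and $\Phi(G)\ge\|G\|_\infty-\iota/\chi$. Apply Hoeffding's lemma to the law on $(s,\pm)$ proportional to $e^{\pm\chi G(s)}$. For $\|v\|_\infty\le1$ it gives
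$$\Phi(G+v)\le\Phi(G)+o[v]/R+\chi/2.$$
Suppose the level is exhausted. Let $v_1,\dots,v_K$ be its signed increments, and let $o^{(t)}$ be its measure just before increment $t$. Its final function $G=\sum_tv_t$ satisfies
$$d[G]>K\tau+\sum_to^{(t)}[v_t]\ge K\tau+R\big(\|G\|_\infty-\sqrt{2\iota K}\big)=R\|G\|_\infty.\tag{7}$$
This is impossible at level $1$, since $d_1$ is a probability measure and $2^\iota\ge h$ gives $R_1\ge1$.

**A large correlation is unlikely.** Let $j\ge2$. Fix the external randomness and all blocks except $j-1$ and $j$. Only levels $j-1$, $j$ and, if it exists, $j+1$ read these two blocks.

For each of these levels, record the query index and sign of every update. By induction over queries, the records determine all queries and answers, and hence the final $G_j$. So, as the two blocks vary, $G_j$ ranges over a fixed set of size at most
$$(2Q+1)^{(4+1+1/4)K_j}\le e^{6\iota K_j}.$$
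For a fixed nonzero $G$, the variable $d_j[G]$ has mean zero and is a sum of $2h$ independent terms. Hoeffding's inequality gives
$$\mathbb P\big(d_j[G]>R_j\|G\|_\infty\big)\le e^{-hR_j^2/4}=e^{-8\iota K_j}.$$
By (7) and a union bound, level $j$ is exhausted with probability at most $e^{-2\iota}$.

**Accuracy.** Suppose no level is exhausted. Then every answer is within $\iota\tau$ of $\sum_jd_j[v]=\hat P_\iota[v]$. Since $K_\iota=1$, the last level never updates. The run therefore equals the run with that level deleted.

The queries of the latter run are independent of block $\iota$. They all satisfy $|(\hat P_\iota-P)[v]|\le\tau$, except with probability $2Qe^{-h\tau^2/2}$. The total failure probability is at most $\iota e^{-2\iota}+2Qe^{-32\iota^2}\le2^{-\iota}$. Outside this event, every error is at most $(\iota+1)\tau\le20\iota^{5/2}/\sqrt n$. ∎

### B.2 Proof of Lemma 1

Let $w(i)=\sum_t\gamma^t\mathbb P_\theta(i_t=i)$ in the true MDP. The law of $i_t$ involves $t$ actions, so $\|\nabla_\theta\mathbb P_\theta(i_t=i)\|\le t\ell_\pi\mathbb P_\theta(i_t=i)$. By the definition of $\mu_\theta$,
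$$w(i)+\frac{\|\nabla_\theta w(i)\|}{\ell_\pi H}\le2H\mu_\theta(i).\tag{8}$$
Evaluate the model's Bellman equation for $M$ along a true trajectory:
$$\mathbb E\,p_{i_t}[M]=\mathbb E\,M(s_t)=(1-\gamma)\,\mathbb E\,\mathbf 1_{(s_t,a_t)}+\gamma\,\mathbb E\,\bar q_{i_{t+1}}[M].$$
Multiply by $\gamma^t$, sum over $t$, and use $\bar q_0[M]=\bar\lambda_\theta$. This gives
$$\lambda_\theta-\bar\lambda_\theta=\sum_iw(i)\,(p_i-\bar q_i)[M].\tag{9}$$
By (8), $\|\lambda_\theta-\bar\lambda_\theta\|\le2Hr$. By (3), the two utility values differ by at most $10\ell_\lambda Hr\le10Cr$.

Identity (9) holds at every parameter. Pair it with the fixed vector $c$ and differentiate. Using (3) and (8),
$$\|\nabla_\theta\langle c,\lambda_\theta-\bar\lambda_\theta\rangle\|\le\sum_i\big(5\ell_\lambda\|\nabla_\theta w(i)\|+4\ell_\lambda\ell_\pi H\,w(i)\big)r_i\le10\ell_\pi\ell_\lambda H^2r.$$
Let $c'$ be the gradient of $\bar f_\xi$ at $\lambda_\theta$. The map $(\lambda,u)\mapsto\lambda+u\lambda^\circ$ is $\sqrt2$-Lipschitz, so $\|c'-c\|_\infty\le3L_\lambda Hr$. By (2),
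$$\|\nabla_\theta\langle c'-c,\lambda_\theta\rangle\|\le3\ell_\pi L_\lambda H^2r.$$
The last two displays together bound the difference of the $\theta$-gradients. The $\xi$-gradients differ by at most $3L_{\xi,\lambda}Hr$. The three terms sum to at most $10Cr$. ∎

### B.3 Proof of Lemma 2

Put $U^+=\max\{U,-\ell_\lambda\}$. We first show that
$$\bar q_i[U]\le p_i[U^+]\qquad\text{for every row }i.\tag{10}$$
If $\kappa_i=1$ or $q_i[U]\le-\ell_\lambda$, then $\bar q_i[U]\le-\ell_\lambda$ by (3), and (10) follows. Otherwise $\kappa_i=12\beta_i$ and $q_i[U]-U(\star)\ge\ell_\lambda$. Then
$$\bar q_i[U]\le q_i[U]-12\ell_\lambda\beta_i\le p_i[U]\le p_i[U^+].$$

Fix $\theta'\in\Theta$. By (6) and (10), for every $s\in\mathcal S$,
$$U(s)\le\sum_a\pi_{\theta'}(a\mid s)\big((1-\gamma)c(s,a)+\gamma p_{(s,a)}[U^+]\big).$$
The right side is at least $-\ell_\lambda$, so it also bounds $U^+(s)$. Iterating this inequality gives $\rho[U^+]\le\langle c,\lambda_{\theta'}\rangle$. By rectangularity, $\bar q_0[U]=\min_{\theta''}\langle c,\bar\lambda_{\theta''}\rangle$. Applying (10) to row $0$ completes the proof. ∎

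### B.4 Proof of Lemma 3

**Trajectories.** Call a batch *unsuccessful* if the algorithm does not stop on it. Note that $m\le5\iota/\eta\le T/2$. Suppose the unsuccessful batches come to contain more than $T/2$ samples, and consider the first batch at which this happens.

At most $T$ samples have been drawn by then. Hence $\sum_in_i\le N+T\le2T$, and each $n_i$ has taken at most $\iota$ values. Charge each sample the value $\beta_i$ of its row at the time it was drawn. Every batch so far was unsuccessful, so the total charge exceeds $\eta T/2$.

On the other hand, row $i$ is sampled fewer than $2n+m$ times while $n_i=n$. The total charge is therefore at most
$$\sum_i\sum_{n\in\{1,2,4,\dots,n_i\}}(2n+m)\beta(n)\le140\,\iota^{5/2}\sum_i\sqrt{n_i}+Nm\iota\le200\,\iota^{5/2}\sqrt{NT}+\frac{5N\iota^2}{\eta}<\frac{\eta T}{2}.$$
This is a contradiction. Including the final batch, at most $T/2+m\le T$ trajectories are drawn.

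**Iterations.** With accurate answers, every correction in Step 2 has $\sigma(p_i-q_i)[v]>\beta_i$. By Hoeffding's lemma, it lowers $\mathrm{KL}(p_i\|q_i)$ by
$$\sigma\beta_ip_i[v]-\log q_i[e^{\sigma\beta_iv}]\ge\sigma\beta_i(p_i-q_i)[v]-\frac{\beta_i^2}{2}>\frac{\beta_i^2}{2}\ge\frac1{2n_i}.$$
The divergence starts at no more than $\log S$, and $n_i$ never decreases. So there are at most $2\log S\sum_in_i\le4T\log S$ corrections. Every other iteration draws a batch. The number of iterations is thus at most $T(1+4\log S)<T^2$, and the algorithm stops in Step 3. ∎

### B.5 Proof of Theorem 1

Lemma 3 gives the sample bound. We define three good events.

**All answers are accurate.** For each row $i$ and each value $n$ of $n_i$, draw in advance an independent i.i.d. sequence from $p_i$. Whenever row $i$ is recorded while $n_i=n$, take the recorded state from this sequence. Use separate randomness for the rest of the trajectory. The recorded state ends its trajectory, so this does not change the law of the run.

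The first $2n$ entries of the sequence are read by one estimator and by nothing else. The rest of the algorithm therefore queries that estimator in the manner allowed by Proposition 1. It sends at most $Q=3\iota T^2$ queries, and $2^\iota\ge T^3$ meets the size condition. There are at most $N\iota$ possible estimators. All answers are thus accurate, except with probability $N\iota2^{-\iota}$.

**The tests detect vector errors.** Condition on the past just before the tests of an iteration are drawn. Fix a row $i$ and $\phi\in\{M,W\}$, and put $x=(p_i-q_i)[\phi]$. For a standard Gaussian $g$,
$$\mathbb P\big(|\langle g,x\rangle|\ge\|x\|/2\big)\ge0.6,\qquad\mathbb P\Big(\max_{s\in\mathcal S}|\langle g,\phi(s)\rangle|\le\omega/2\Big)\ge0.9.$$
When both events occur, the resulting test satisfies $\|x\|\le\omega|(p_i-q_i)[v]|$. So some test satisfies this inequality, except with probability $2^{-\iota}$. Over all iterations, rows and both maps, the failure probability is at most $2NT^22^{-\iota}$.

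**The stopping rule is sound.** Given the past, the values averaged in Step 3 are i.i.d. in $[0,1]$, with mean $B=\sum_i\mu_\theta(i)\beta_i$. If $B>2\eta$, the Chernoff bound shows that the algorithm stops with probability at most $e^{-mB/8}\le e^{-\iota}$. Except with probability $T^2e^{-\iota}$, it stops only when $B\le2\eta$.

The three failure probabilities sum to at most $T^32^{-\iota}\le\delta$. Assume that all three events hold. By Lemma 3, the algorithm stops in Step 3 within the stated number of iterations.

In the last iteration every test passed, so $|(p_i-q_i)[v]|\le3\beta_i$ for all rows and tests. Since $\omega\ge4.8$, for both $\phi\in\{M,W\}$ we get
$$\|(p_i-\bar q_i)[\phi]\|\le3\omega\beta_i+2\kappa_i\le8\omega\beta_i.$$
Lemma 1 applies with $10Cr\le160\,\omega C\eta=\varepsilon/2$. Together with (4), this gives $\operatorname{Res}(z)\le\varepsilon$.

Under Assumption 4, the test $U/(4\ell_\lambda)$ also passed, so Lemma 2 applies. The function $\bar f_\xi$ is convex. For every $\theta'\in\Theta$,
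$$f_\xi(\lambda_{\theta'})\ge\bar f_\xi(\bar\lambda_\theta)+\langle c,\lambda_{\theta'}-\bar\lambda_\theta\rangle\ge\bar f_\xi(\bar\lambda_\theta)-\varepsilon/2\ge f_\xi(\lambda_\theta)-\varepsilon.$$
The second inequality uses Lemma 2 and (5), and the third uses Lemma 1. ∎

### B.6 Proof of Proposition 2

**General case.** By Section 3.3, $\bar{\mathcal F}$ is Lipschitz, with a constant $\bar L$ that is polynomial in the problem constants and independent of the model. The map $z\mapsto z^+=\operatorname{proj}_{\mathcal Z}(z-\bar{\mathcal F}(z))$ has a fixed point by Brouwer's theorem. Searching a fine enough net therefore makes $\|z-z^+\|$ as small as desired. Since $z-z^+-\bar{\mathcal F}(z)\in\mathcal N_{\mathcal Z}(z^+)$, the residual at $z^+$ is at most $(1+\bar L)\|z-z^+\|$.

**A subroutine.** Let $X,Y$ be compact convex sets of diameter at most $D$. Let $g(x,y)$ be convex in $x$, with an $L$-Lipschitz gradient of norm at most $\ell$. Take $D,L\ge1$. For $0<\zeta\le1$, we find in $\operatorname{poly}(L,\ell,D,1/\zeta)$ steps a pair with
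$$\operatorname{dist}(-\nabla_xg,\mathcal N_X(x))\le6\zeta,\qquad\operatorname{dist}(\nabla_yg,\mathcal N_Y(y))\le8\zeta.\tag{11}$$

Fix $x^\circ\in X$, and put $\nu=\zeta/D$ and $g_\nu=g+\frac\nu2\|x-x^\circ\|^2$. By strong convexity, the minimizer $x^*(y)$ of $g_\nu(\cdot,y)$ is $(L/\nu)$-Lipschitz. By Danskin's theorem, $\Psi(y)=\min_xg_\nu(x,y)$ has gradient $\nabla_yg(x^*(y),y)$. This gradient is Lipschitz with constant $L'=2L^2/\nu$.

Given $y_k$, run projected gradient descent on $g_\nu(\cdot,y_k)$ until the normal-cone residual at the iterate $x_k$ is at most $\zeta\nu/L$. By linear convergence this takes $\tilde O(L/\nu)$ steps. Strong convexity gives $\|x_k-x^*(y_k)\|\le\zeta/L$. Hence $h_k=\nabla_yg(x_k,y_k)$ is within $\zeta$ of $\nabla\Psi(y_k)$.

Set $y_{k+1}=\operatorname{proj}_Y(y_k+h_k/L')$ and $u_k=y_{k+1}-y_k$. Then
$$\Psi(y_{k+1})-\Psi(y_k)\ge\tfrac{L'}2\|u_k\|^2-\zeta\|u_k\|.$$
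If $L'\|u_k\|>4\zeta$, this gain exceeds $4\zeta^2/L'$. The function $\Psi$ varies by at most $\ell D$, so $L'\|u_k\|\le4\zeta$ occurs within $1+\ell DL'/(4\zeta^2)$ rounds.

At that round, return $(x_k,y_{k+1})$. Since $h_k-L'u_k\in\mathcal N_Y(y_{k+1})$, the $y$-residual is at most $(L+L')\|u_k\|\le8\zeta$. The $x$-residual is at most $\zeta\nu/L+\nu D+L\|u_k\|\le6\zeta$. This proves (11).

**Case (a).** The set $X=\{\bar\lambda_\theta:\theta\in\Theta\}$ consists of the nonnegative solutions $x$ of the model's linear flow equations with $x(s,\cdot)\in\operatorname{cone}(\Pi_s)$ for all $s\in\mathcal S$. It is convex and compact. Apply the subroutine to $g(x,\xi)=\bar f_\xi(x)$.

Normalize each nonzero $x(s,\cdot)$, and choose any element of $\Pi_s$ at the other states. This gives $\theta$ with $\bar\lambda_\theta=x$. By (11), there is a vector $e$ with $\|e\|\le6\zeta$ such that $\theta$ minimizes $\theta'\mapsto\langle c+e,\bar\lambda_{\theta'}\rangle$ over $\Theta$.

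The left side of (5) is therefore at most $6\sqrt2\,\zeta$. By first-order optimality and (2), the left side of (4) is at most $6\ell_\pi H\zeta+8\zeta$. It suffices to take $\zeta=\min\{1,\varepsilon/(18(1+\ell_\pi H))\}$.

**Case (b).** Apply the subroutine to $g(\xi,\theta)=-\bar f_\xi(\bar\lambda_\theta)$, which is convex in $\xi$, with $\zeta=\min\{1,\varepsilon/20\}$. ∎

### B.7 Proof of Theorem 2

**(a)** Use one action, one initial state, and absorbing states $+$ and $-$. The first transition enters $+$ with probability $1/2+2\sigma\varepsilon$, where $\sigma\in\{\pm1\}$ is unknown. On $\Xi=[-1,1]\times[0,1]$, let
$$f_\xi(\lambda)=\xi_1\big(\lambda(+)-\lambda(-)\big)+\xi_2^2/2.$$
This utility is linear in $\lambda$ and nonconcave in $\xi$. We have $f_\xi(\lambda_\theta)=2\sigma\varepsilon\xi_1+\xi_2^2/2$, so $\xi^\star=(\sigma,1)$ with any $\theta^\star$ is a Minty solution.

The $\xi_1$-coordinate of the gradient mapping has magnitude $\min\{2\varepsilon,(1-\sigma\xi_1)/\alpha\}$. Success therefore forces $\sigma\xi_1>0$, which identifies $\sigma$. The laws of the data under the two signs must then be at total variation distance above $1/2$. Each trajectory contributes divergence at most $64\varepsilon^2$. Pinsker's inequality gives $32T\varepsilon^2>1/4$.

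**(b)** Let $\rho$ be uniform on $S-2$ states, and let the other two states $+$ and $-$ be absorbing. Each initial state $s$ has a hidden action $a_s$. With $\Delta=25\varepsilon\le1/4$, action $a$ leads to $+$ with probability $1/2+\Delta\mathbf 1\{a=a_s\}$, and otherwise to $-$.

Let $f_\xi(\lambda)=-\lambda(+,1)+\xi^2/2$ on $\Xi=[-1,1]$. Use Example 2 with $e^{2b}=9(A-1)$, so that the largest action probability is $0.9$. Let $x$ be the average of $\pi_\theta(a_s\mid s)$ over the initial states. Then
$$\lambda_\theta(+,1)=\tfrac12\,\pi_\theta(1\mid+)\,\big(\tfrac12+\Delta x\big).$$
The best-response gap is at least $0.45\Delta(0.9-x)$, so (1) forces $x\ge0.8$.

Draw the hidden actions independently and uniformly. Fix $s$ and the hidden actions of the other states. Let $\mathbb E_0$ refer to the MDP in which no action at $s$ is favored, and let $\mathbb E_a$ refer to $a_s=a$. If $J_a$ counts the plays of $(s,a)$, then $\sum_a\mathbb E_0J_a\le T/(S-2)$.

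Each play of $(s,a)$ contributes divergence $-\frac12\log(1-4\Delta^2)\le4\Delta^2$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1A\sum_a\mathbb E_a\,\pi_\theta(a\mid s)\le\frac1A+\sqrt{\frac{2\Delta^2T}{(S-2)A}}.$$
If $T\le(S-2)A/(200\Delta^2)$, then $\mathbb Ex\le0.6$. By Markov's inequality, the average success probability is then at most $3/4$. Since $200\Delta^2=125000\,\varepsilon^2$, the claim follows. ∎
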